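# DOMAINS OF NEGATIVITY AND GENERALIZED CONVEXITY OF CUBIC FORMS AND QUADRATIC FUNCTIONS ON A REAL VECTOR SPACE

Claude

*Autonomous unpublished manuscript*

**Let a cubic form or a quadratic function be quasi-convex, but not convex, on a convex set which affinely spans a real vector space. We show that the set lies in exactly one maximal set of this kind, determine the maximal sets, and do the same for pseudo-convexity. Uniqueness for quasi-convexity fails for an inhomogeneous cubic and for a form of each degree above three. For large $n$, the greatest number of maximal sets of a cubic form in $n$ variables lies between $\exp(n^\alpha)$ and $\exp(O(n\log n))$, where $\alpha>0$ is a constant.**

## 1. Introduction.

Following work of Martos [7] and of Cottle and Ferland [2], Ferland proves in [3, (23), (24)] that if a quadratic function is quasi-convex, but not convex, on a solid convex set, then the set lies in one of two maximal domains. The same holds for pseudo-convexity. The space is normed and satisfies a completeness assumption, and the domains are obtained by translating two cones to the critical set of the function.

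Our main result, (12) and (13), carries this classification to cubic forms. The space is an arbitrary real vector space, the form may be degenerate, and the convex set need only span the space affinely. We prove the quadratic theorem in the same generality, where a critical point need not exist. We then show that a cubic form in $n$ variables can have $\exp(n^\alpha)$ maximal domains for large $n$, in place of Ferland's two. Finally, the uniqueness of the maximal domain of quasi-convexity extends neither to all cubic polynomials nor to all forms of any higher degree.

The closest work on cubic forms comes from geometry. It concerns the *positive index cone* of a form on $\mathbb R^n$, the open set where the form is positive and its Hessian has signature $(1,n-1)$. Wilson [10, §3] notes that this set has finitely many components, and proves that the associated trilinear form is positive on each. The continuity argument in (7) is akin to his. Cortés, Kaufmann, Lindemann, and Weigand [1] announce that each component is convex, together with the counterpart of (9) for such a component; their proofs are deferred to a companion paper. Thus, in finite dimension and where the Hessian is nonsingular, convexity of the cones in §3 is their result. Here we obtain the cones from a two-point sign test which also covers singular Hessians and infinite dimension. To our knowledge, the classification (13) and the lower bound in (20) are new. That bound also applies to the number of components of the positive index cone. Its combinatorial ingredient is a construction of Mao [6].

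Definitions are collected in §2, and domains of negativity of a cubic form are constructed in §3. The convex case is separated off in §4. Cubic forms are treated in §5 and quadratic functions in §6. In §7 we count the maximal domains, and §8 contains the counterexamples.

*Note.* Schaible [9] gives another approach to the quadratic theory in general linear spaces. We have not been able to consult that paper, and §6 may overlap with it.

## 2. Definitions.

Let $X$ be a real vector space, with no topology. A *quadratic function* is $R(x)=\frac12Q(x)+P(x)$, where $Q(x)=L(x,x)$, $L$ is symmetric bilinear, and $P$ is linear. A *cubic form* is $F(x)=T(x,x,x)$, where $T$ is symmetric trilinear. We write $T_x$ for the bilinear form $T(x,\cdot,\cdot)$. Derivatives are taken along lines, so that
$$F'(x)v=3T(x,x,v),\qquad F''(x)=6T_x .$$

A polynomial $f$ is *quasi-convex* on a convex set $S$ if, for $x,y\in S$ and $t\in[0,1]$,
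$$f((1-t)x+ty)\le\max\{f(x),f(y)\}.\tag{1}$$
It is *pseudo-convex* on $S$ if, for $x,y\in S$,
$$f(y)<f(x)\quad\text{implies}\quad f'(x)(y-x)<0.\tag{2}$$
Pseudo-convexity implies quasi-convexity [5, Chapter 9].

A convex set is *spanning* if its affine hull is $X$. A solid convex set in a topological vector space, that is, one with an interior point, is spanning. A *domain of quasi-convexity* of $f$ is a spanning convex set on which $f$ is quasi-convex but not convex. *Domains of pseudo-convexity* are defined likewise, and *maximal* refers to inclusion.

A finite-dimensional subspace $G$ is *adapted* to a convex set $S$ if $S\cap G$ is solid in $G$. The interior of $S\cap G$ in $G$ is then dense in $S\cap G$.

(3) **PROPOSITION.** *Let $S$ be a spanning convex set.*

(a) *Every finite subset of $X$ lies in an adapted subspace.*

(b) *Let $f$ be quasi-convex on $S$, let $G$ be adapted, and let $x$ be interior to $S\cap G$ in $G$. If $v\in G$ and $f'(x)v=0$, then $f''(x)(v,v)\ge0$.*

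*Proof.* Choose finitely many points of $S$ whose affine hull contains $0$ and the given subset. This hull is adapted. If (b) failed, $f(x+tv)$ would have a strict local maximum at $t=0$, contrary to (1). ∎

A symmetric bilinear form $B$ has *index at most one* if it is negative definite on no two-dimensional subspace. This property passes to pointwise limits. It holds whenever $B$ is positive semidefinite on a hyperplane. We recall the standard facts about such forms.

(4) **PROPOSITION.** *Let $B$ have index at most one, and let $B(e,e)<0$. Then $B$ is positive semidefinite on $\{h\mid B(e,h)=0\}$, and:*

(a) *$B(e,v)^2\ge B(e,e)B(v,v)$ for all $v$;*

(b) *if $B(e,v)=0$ and $B(v,v)\le0$, then $B(v,\cdot)=0$;*

(c) *if $B(u,u)$, $B(v,v)$, $B(e,u)$, $B(e,v)$ are negative, so is $B(u,v)$.*

*Proof.* A vector $h$ with $B(e,h)=0$ and $B(h,h)<0$ would span with $e$ a negative definite plane. This gives the first assertion. Normalize $B(e,e)=-1$, and write $u=\alpha e+h$, $v=\beta e+k$ with $h,k$ orthogonal to $e$. Then $B(u,v)=-\alpha\beta+B(h,k)$. Now (a) follows from $B(k,k)\ge0$, while (b) and (c) follow from the Cauchy–Schwarz inequality on the orthogonal complement of $e$. ∎

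## 3. Domains of negativity.

For a cubic form $F$, let
$$\Omega=\{x\in X\mid F(x)<0\text{ and }T_x\text{ has index at most one}\}.$$
For $x,y\in\Omega$, write
$$x\sim y\quad\text{if}\quad T(x,x,y)<0\ \text{ and }\ T(x,y,y)<0.\tag{5}$$
By (4a), any two points of $\Omega$ satisfy
$$T(x,x,y)^2\ge F(x)\,T(x,y,y),\qquad T(x,y,y)^2\ge F(y)\,T(x,x,y).\tag{6}$$

(7) **THEOREM.** *The relation $\sim$ is an equivalence relation on $\Omega$. Each class $Y$ is closed under addition and multiplication by positive scalars, and $T(x,y,z)<0$ for all $x,y,z\in Y$. Every nonempty convex subset of $\Omega$ lies in one class.*

*Proof.* The relation is reflexive and symmetric. We make three observations.

(i) *If $x\sim y$ and $z=sx+ty$, where $s,t\ge0$ are not both zero, then $z\in\Omega$, $z\sim x$, and $z\sim y$.* Consider the hyperplane $H=\{v\mid T(x,y,v)=0\}$. By (4) with $B=T_x$ and $e=y$, the form $T_x$ is positive semidefinite on $H$. By symmetry, so is $T_y$. Hence so is $T_z$, which therefore has index at most one. The required strict inequalities follow by expanding $T$.

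(ii) *If $x\sim y$ and $y\sim z$, then $T(x,y,z)<0$.* This is (4c) with $B=T_y$ and $e=y$.

(iii) *If $x,y\in\Omega$, $T(x,x,y)\le0$, and $T(x,y,y)\le0$, then either $x\sim y$ or $T(x,y,\cdot)=0$.* Indeed, if one of the two numbers vanishes, (6) forces the other to vanish. Then apply (4b) with $B=T_x$, $e=x$, $v=y$.

Now let $x\sim y$ and $y\sim z$, and put $w_t=(1-t)y+tz$ for $t\in[0,1]$. By (i), $w_t\in\Omega$ and $w_t\sim y$. By (ii), $T(x,w_t,y)<0$, so $T(x,w_t,\cdot)\ne0$. The set of $t$ with $x\sim w_t$ contains $0$, is open in $[0,1]$ by (5), and is closed by (iii). Hence $x\sim z$.

The assertions about a class follow from (i) and (ii). Finally, on a segment contained in $\Omega$ each class is relatively open, so the segment meets only one class. ∎

We call the classes the *domains of negativity* determined by $T$. Unlike the domains in [3], they are not required to be open. For a class $Y$, put
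$$\bar Y=\{z\in X\mid z+Y\subset Y\}.$$
This is a convex cone containing $Y$. It lies in $Y-Y$, the affine hull of $Y$, and so it is spanning exactly when $Y$ is.

(8) **PROPOSITION.** *A point $z$ belongs to $\bar Y$ if and only if there is $y_0\in Y$ with $z+\varepsilon y_0\in Y$ for all $\varepsilon>0$. Moreover, $T\le0$ on $\bar Y\times\bar Y\times\bar Y$, the form $T_z$ has index at most one for $z\in\bar Y$, and $Y=\{z\in\bar Y\mid F(z)<0\}$.*

*Proof.* The condition is clearly necessary. Suppose it holds, and let $y\in Y$. Letting $\varepsilon\to0$, we see that $T\le0$ on triples from $Y\cup\{z\}$. Since $z+y+\varepsilon y_0\in Y$, we also see that $T_{z+y}$ has index at most one. Each of
$$F(z+y),\qquad T(y,z+y,z+y),\qquad T(y,y,z+y)$$
is at most $F(y)<0$. Thus $z+y\in\Omega$ and $z+y\sim y$, which proves $z\in\bar Y$.

The assertions on sign and index follow by the same passage to the limit. If $z\in\bar Y$ and $F(z)<0$, then $z\in\Omega$ and $z\sim z+\varepsilon y_0$ for small $\varepsilon$. Hence $z\in Y$. ∎

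Let $Z=\{z\mid T(z,z,\cdot)=0\}$ be the critical set of $F$.

(9) **PROPOSITION.** *If $x\in\bar Y\setminus Z$ and $y\in Y$, then $T(x,x,y)<0$. The set $\bar Y\setminus Z$ is convex.*

*Proof.* By (8) it suffices to exclude $T(x,x,y)=0$. Suppose this equality holds. If $T(x,y,y)<0$, then (4b) with $B=T_x$, $e=y$, $v=x$ gives $x\in Z$. So $T(x,y,y)=0$. We may now apply (4b), with $e=y$ and $v=x$, both to $T_y$ and to $T_{x+y}$. This gives $T(y,x,\cdot)=0$ and $T(x+y,x,\cdot)=0$. Again $x\in Z$, a contradiction.

Thus, for a fixed $y\in Y$, we have $\bar Y\setminus Z=\{x\in\bar Y\mid T(x,x,y)<0\}$. This set is convex because $T\le0$ on triples from $\bar Y$. ∎

## 4. Domains of convexity for a cubic form.

In this section $F$ is quasi-convex on a spanning convex set $S$. We show that, with one exception, the sign of $F$ decides whether it is convex there.

(10) **PROPOSITION.** *Let $x\in S$. If $F(x)<0$, then $x\in\Omega$. If $F(x)>0$, then $T_x$ is positive semidefinite.*

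*Proof.* Let $F(x)\ne0$ and $T(x,x,v)=0$. Take an adapted $G$ containing $x$ and $v$, and interior points $x_k$ of $S\cap G$ tending to $x$. The vectors
$$v_k=v-\frac{T(x_k,x_k,v)}{F(x_k)}\,x_k$$
tend to $v$ and satisfy $F'(x_k)v_k=0$. By (3b) and continuity, $T(x,v,v)\ge0$. So $T_x$ is positive semidefinite on the $T_x$-orthogonal complement of $x$. Since $T_x(x,x)=F(x)$, both assertions follow. ∎

(11) **PROPOSITION.** *Suppose that $F$ is not the cube of a linear form. Then either $F\le0$ on $S$, or $F\ge0$ on $S$. In the second case $F$ is convex on $S$.*

*Proof.* Suppose $p,u\in S$ and $F(p)>0>F(u)$. Put $v=u-p$, and let $z$ be the first zero of $F$ on the segment from $p$ to $u$. By (10) and continuity, $T_z$ is positive semidefinite. As $T_z(z,z)=0$, we get $T(z,z,\cdot)=0$. Therefore
$$F(z+tv)=3t^2T(z,v,v)+t^3F(v).$$
By (1), applied to $z$ and $u$, this is nonpositive for small $t>0$. Hence $T_z(v,v)=0$, and so $T(z,v,\cdot)=0$. It follows that
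$$T(z+tv,z+tv,\cdot)=t^2\,T(v,v,\cdot).$$
In particular, $T(p,p,\cdot)$ is a multiple of the linear form $\ell=T(u,u,\cdot)$.

Keep $u$ fixed. The conclusion holds for every $p\in S$ with $F(p)>0$, and these points have interior in any adapted subspace containing one of them. If $\ell(w)=0$, the quadratic form $x\mapsto T(x,x,w)$ thus vanishes on each such subspace, and so on $X$ by (3a). Hence $T(\cdot,\cdot,w)=0$ for all $w\in\ker\ell$. This gives $F(x)=\ell(x)^3/\ell(u)^2$, contrary to the hypothesis.

Now let $F\ge0$ on $S$. Given $x\in S$ and $v\in X$, take an adapted $G$ containing $x$, $v$, and a point where $F\neq0$. The points where $F>0$ are dense in $S\cap G$, so (10) gives $T(x,v,v)\ge0$. Hence $F$ is convex on $S$. ∎

## 5. Domains of quasi-convexity and pseudo-convexity for cubic forms.

We begin with the sufficient condition.

(12) **THEOREM.** *Let $Y$ be a domain of negativity determined by $T$. The real cube root $F^{1/3}$ is convex on $\bar Y$. The form $F$ is quasi-convex on $\bar Y$ and pseudo-convex on $\bar Y\setminus Z$, and it is not convex on $Y$.*

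*Proof.* Put $\varphi=F^{1/3}$. For $x\in Y$, (4a) and $F(x)<0$ give
$$\varphi''(x)(v,v)=2\varphi(x)^{-5}\bigl(F(x)T(x,v,v)-T(x,x,v)^2\bigr)\ge0 .$$
So $\varphi$ is convex on $Y$. Translating a segment of $\bar Y$ by $\varepsilon y$, with $y\in Y$, and letting $\varepsilon\to0$, we find that $\varphi$ is convex on $\bar Y$. Thus $F$ is quasi-convex there.

Let $x,y\in\bar Y\setminus Z$ and $F(y)<F(x)$. Then $y\in Y$ by (8). If $F(x)=0$, then $F'(x)(y-x)=3T(x,x,y)<0$ by (9). If $F(x)<0$, then $F'(x)$ is a positive multiple of $\varphi'(x)$, and $\varphi'(x)(y-x)\le\varphi(y)-\varphi(x)<0$. This proves (2).

Finally, $F$ is strictly concave along each ray of the cone $Y$. ∎

(13) **THEOREM.** *Let $F$ be a cubic form on a real vector space, other than the cube of a linear form. If $F$ is quasi-convex, but not convex, on a spanning convex set $S$, then*

(i) *there is exactly one domain of negativity $Y$ with $S\subset\bar Y$;*

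(ii) *$S$ contains a point $y$ with $F(y)<0$, and for any such point*
$$Y=\{x\in\Omega\mid T(x,x,y)<0,\ T(x,y,y)<0\};$$

(iii) *$F$ is pseudo-convex on $S$ if and only if $S\subset\bar Y\setminus Z$.*

*Proof.* By (11), $F\le0$ on $S$ and the set $S_-=\{x\in S\mid F(x)<0\}$ is nonempty. It is convex by (1) and lies in $\Omega$ by (10). By (7) it lies in a class $Y$, which is given by the formula in (ii).

Let $z\in S$ and $y\in S_-$. The polynomial $F((1-t)y+tz)$ is nonpositive on $[0,1]$ and has finitely many zeros. The subset of $[0,1]$ where it is negative is an interval containing $0$, and therefore contains $[0,1)$. Thus $z+\varepsilon y\in Y$ for every $\varepsilon>0$, and $z\in\bar Y$ by (8). If also $S\subset\bar Y_1$, then $y\in Y_1$ by (8), so $Y_1=Y$.

A point $z\in S\cap Z$ has $F(z)=0>F(y)$ and $F'(z)=0$, which violates (2). With (12), this proves (iii). ∎

Consequently, for such a form, the maximal domains of quasi-convexity are exactly the sets $\bar Y$, and those of pseudo-convexity are exactly the sets $\bar Y\setminus Z$, as $Y$ runs over the spanning domains of negativity.

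The excluded forms are elementary. The zero form has no domains. If $F=\ell^3$ with $\ell\ne0$, the only maximal domain of quasi-convexity is $X$. A domain of pseudo-convexity contains a point with $\ell<0$, and hence none with $\ell=0$. So the only maximal one is $\{\ell<0\}$.

For an example, take $F(x)=\sum x_j^3$ on the sequence space $l^2$. Here $\Omega$ consists of the points with $F<0$ and exactly one negative coordinate. The maximal domains of quasi-convexity are
$$\{x\mid F(x)\le0,\ x_j\ge0\text{ for all }j\ne i\},\qquad i=1,2,\dots .$$
They are spanning, but none is solid.

## 6. Domains of quasi-convexity and pseudo-convexity for quadratic functions.

Let $R$ be a quadratic function which is not convex on $X$, and fix $e$ with $Q(e)=-1$. Let $M=\{a\mid R'(a)=0\}$, which may be empty. Define
$$\sigma(x)=-R'(x)e=-L(x,e)-P(e),\qquad W=R+\tfrac12\sigma^2,\qquad c=\inf_XW.\tag{14}$$
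Then $\sigma(x+te)=\sigma(x)+t$ and $W(x+te)=W(x)$. When $c>-\infty$, put
$$D^\pm=\{x\mid R(x)\le c,\ \pm\sigma(x)\ge0\}.$$

(15) **THEOREM.** *If $c>-\infty$, then $D^+$ and $D^-$ are domains of quasi-convexity of $R$, and $D^+\setminus M$ and $D^-\setminus M$ are domains of pseudo-convexity.*

*Proof.* Replacing $e$ by $-e$ interchanges the two sets, so consider $D^+$. For $\lambda\le c$,
$$\{x\in D^+\mid R(x)\le\lambda\}=\bigl\{x\mid\sigma(x)\ge\sqrt{2(W(x)-\lambda)}\bigr\}.$$
The square root of an everywhere nonnegative polynomial of degree at most two is convex along each line. So these sets, including $D^+$ itself, are convex, and $R$ is quasi-convex on $D^+$.

If $x\in D^+$ and $\sigma(x)=0$, then $W(x)=c$, and hence $R'(x)=W'(x)=0$. Thus $D^+\setminus M=\{x\in D^+\mid\sigma(x)>0\}$, a convex set. For each $x\in X$ it contains $x+te$ for all large $t$. It is therefore spanning, and $R$ is not convex on it.

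Let $x,y\in D^+\setminus M$ and $R(y)<R(x)$. For small $\varepsilon>0$ we have $y-\varepsilon e\in D^+$ and $R(y-\varepsilon e)<R(x)$. Quasi-convexity gives $R'(x)(y-\varepsilon e-x)\le0$. Hence $R'(x)(y-x)\le-\varepsilon\sigma(x)<0$. ∎

(16) **THEOREM.** *If $R$ is quasi-convex, but not convex, on a spanning convex set $S$, then*

(i) *$c>-\infty$;*

(ii) *$S$ lies in exactly one of $D^+$ and $D^-$;*

(iii) *$R$ is pseudo-convex on $S$ if and only if $S\cap M$ is empty.*

*Proof.* Let $G$ be an adapted subspace containing $e$, and let $x$ be interior to $S\cap G$. As $Q(e)<0$, (3b) gives $\sigma(x)\ne0$. For $y\in G$ we can therefore choose $t$ so that $v=y+te-x$ satisfies $R'(x)v=0$. By (3b) again,
$$W(y)=W(y+te)\ge R(y+te)=R(x)+\tfrac12Q(v)\ge R(x).$$
By continuity and (3a), $W(y)\ge R(x)$ for all $y\in X$ and $x\in S$. This proves (i), and shows that $R\le c$ on $S$.

On the interior of each $S\cap G$ the function $\sigma$ has constant sign. Hence it cannot take both signs on $S$. Since $D^+\cap D^-$ lies in a hyperplane, (ii) follows.

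If $z\in S\cap M$, then $R(z)=W(z)\ge c$. Pseudo-convexity would give $R\ge c$ on $S$, making $R$ constant, and so convex, on $S$. With (15), this proves (iii). ∎

Consequently the sets in (15) are all the maximal domains. The theorem applies to an arbitrary nonempty convex set after restricting $R$ to its affine hull and translating.

If $c>-\infty$ and $a\in M$, then $c=R(a)$, and $D^\pm$ are the translated cones of [3]. But $M$ can be empty. On $\mathbb R\times l^2$, take
$$R(s,h)=-\tfrac12s^2+\tfrac12\sum_j j^{-2}(h_j^2+2h_j),\qquad e=(1,0).$$
Then $W\ge-\frac12\sum j^{-2}$, and $D^\pm$ are solid. A critical point would need $h_j=-1$ for every $j$, which is impossible. In particular, the conclusion $M\ne\emptyset$ of [3, (23), (24)] fails if the completeness assumed in [3, (21)] is understood with respect to the norm of $X$.

## 7. The number of maximal domains.

Let $N(n)$ be the greatest number of maximal domains of quasi-convexity of a cubic form on $\mathbb R^n$. By §5, pseudo-convexity gives the same number. Adjoining an unused variable replaces each $Y$ by $Y\times\mathbb R$, so $N(n)$ is nondecreasing.

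A *triple system* on a finite set $\Sigma$ is a random triple $(s_1,s_2,s_3)\in\Sigma^3$ whose law is invariant under permuting the entries, with each $s_j$ uniform. For $v,w\in\mathbb R^\Sigma$, write $\langle v,w\rangle=\mathbb E[v(s_1)w(s_1)]$. The system is *expanding* if
$$\mathbb E[w(s_1)w(s_2)]\le\tfrac15\langle w,w\rangle\quad\text{whenever }\langle w,1\rangle=0.\tag{17}$$
A *solution* is a map $\chi:\Sigma\to\{1,-1\}$ such that $\chi(s_1)\chi(s_2)\chi(s_3)=1$ with probability one.

(18) **PROPOSITION.** *Given an expanding triple system, consider on $\mathbb R\times\mathbb R^\Sigma$ the cubic form*
$$F(t,z)=\tfrac34\,t\langle z,z\rangle-\mathbb E[z(s_1)z(s_2)z(s_3)].$$
*The points $(1,\chi)$, where $\chi$ is a solution, have nonsingular Hessian and lie in pairwise distinct solid domains of negativity.*

*Proof.* Let $p=(1,\chi)$. Then $F(p)=-\frac14$, and for $\xi=(\tau,v)$,
$$T(p,\xi,\xi)=\tfrac14\langle v,v\rangle+\tfrac12\tau\langle\chi,v\rangle-\mathbb E[\chi(s_1)v(s_2)v(s_3)].$$
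Write $v=\chi\cdot(\mu+w)$, with $\mu$ constant and $\langle w,1\rangle=0$. Since $\chi$ is a solution, the right side becomes
$$\bigl(\tfrac12\tau\mu-\tfrac34\mu^2\bigr)+\bigl(\tfrac14\langle w,w\rangle-\mathbb E[w(s_2)w(s_3)]\bigr).$$
The first bracket has signature $(1,1)$, and the second is positive definite by (17). So $T_p$ is nonsingular with exactly one negative eigenvalue. Thus $p$ is interior to $\Omega$, and by (5) it is interior to its class.

Let $p'=(1,\chi')$ come from another solution, so that $\rho=\langle\chi,\chi'\rangle<1$. The first formula for $T$ gives
$$T(p,p',p')=T(p,p,p')=b,\qquad b=\tfrac14-\tfrac12\rho>-\tfrac14 .$$
By (6), $b^2\ge-b/4$. Hence $b\ge0$, and $p\not\sim p'$. ∎

We need systems with many solutions. The construction below is a version of Mao's [6], which uses functions affine along directions supplied by algebraic curves. We include a proof with the constants required here. Put $q=32^2$. The tower of Garcia and Stichtenoth [4] provides, for each $\gamma=32^k$ with $k\ge1$, a function field with constant field $\mathbb F_q$, genus at most $\gamma$, and at least $31\gamma$ rational places.

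(19) **PROPOSITION.** *For each such $\gamma$ there is an expanding triple system with $|\Sigma|<2^{70\gamma}$ and at least $q^{2^\gamma}$ solutions.*

*Proof.* Choose distinct rational places $\mathfrak p_\infty,\mathfrak p_1,\dots,\mathfrak p_{30\gamma}$. Let $V$ be the space of functions with no pole other than one of order at most $6\gamma$ at $\mathfrak p_\infty$. Then $\dim V\le6\gamma+1$. Let $d_\nu\in V^*$ be evaluation at $\mathfrak p_\nu$, for $1\le\nu\le30\gamma$. A nonzero $\psi\in V$ has at most $6\gamma$ zeros, so $d_\nu(\psi)=0$ for at most one fifth of the indices.

Let $\mathcal A$ be the space of functions $g:V^*\to\mathbb F_q$ such that $g(x+\tau d_\nu)$ is affine in $\tau\in\mathbb F_q$ for all $x$ and $\nu$. We claim that $\dim\mathcal A\ge2^\gamma$.

Choose a basis $(\psi_m)$ of $V$, indexed by pole order, and use the coordinates $x_m=x(\psi_m)$ on $V^*$. By the Riemann–Roch theorem, every order from $2\gamma$ to $6\gamma$ occurs. Consider the matrix
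$$A(x)=\bigl(x(\psi_{2\gamma+i}\,\psi_{2\gamma+j})\bigr)_{1\le i,j\le\gamma}.$$
It is linear in $x$, and $A(d_\nu)$ has rank at most one. Hence every minor of $A(x)$ belongs to $\mathcal A$.

The $(i,j)$ entry is a nonzero multiple of $x_{4\gamma+i+j}$ plus a combination of coordinates of lower index. Order monomials lexicographically, with higher indices first. In the minor with rows $1,\dots,r$ and columns $j_1<\dots<j_r$, the highest coordinate occurs only in the last diagonal entry. By induction on $r$, the leading monomial is
$$\prod_{i=1}^r x_{4\gamma+i+j_i}.$$
These monomials are square-free, and they are distinct for the $2^\gamma$ sets of columns; the empty set gives $1$. Reduction by $x_m^q=x_m$ fixes them and raises no monomial. The minors are therefore linearly independent as functions on $V^*$, which proves the claim.

Let $\Sigma=\mathbb F_q^\times\times V^*$, so that $|\Sigma|<q^{6\gamma+2}\le2^{70\gamma}$. Choose, uniformly and independently, a point $x\in V^*$, an index $\nu$, and a triple $(c_1,c_2,c_3)$ of nonzero scalars with sum zero. Then choose $(\tau_1,\tau_2,\tau_3)$ uniformly subject to $\sum c_j\tau_j=0$, and put
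$$s_j=(c_j,\ x+\tau_jd_\nu).$$
This is a triple system. For $g\in\mathcal A$ we have $\sum c_j\,g(x+\tau_jd_\nu)=0$. Hence
$$\chi_g(c,x)=(-1)^{\operatorname{Tr}(c\,g(x))}$$
is a solution, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Different functions $g$ give different solutions.

It remains to check (17). The pair $(c_1,c_2)$ is uniform among pairs of distinct nonzero scalars, and $(\tau_1,\tau_2)$ is uniform and independent of it. So the transition operator from $s_1$ to $s_2$ is the tensor product of two symmetric operators. The first is the random walk on the complete graph with $q-1$ vertices, whose nonconstant eigenfunctions have eigenvalue $-1/(q-2)$. The second is the walk $x\mapsto x+\tau d_\nu$, with $\tau$ and $\nu$ uniform. It has the orthogonal basis of eigenfunctions $(-1)^{\operatorname{Tr}x(\psi)}$, $\psi\in V$. The eigenvalue is the proportion of indices with $d_\nu(\psi)=0$, and lies in $[0,\frac15]$ for $\psi\ne0$. This gives (17). ∎

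(20) **THEOREM.** *There is a constant $\alpha>0$ such that, for all sufficiently large $n$,*
$$\exp(n^\alpha)\le N(n)\le(n+4)(2n+7)^n .$$

*Proof.* Take the largest $\gamma=32^k$ with $2^{70\gamma}\le n$. Then $2^\gamma>n^{1/2240}$. By (18), (19), and §5, $N(n)\ge q^{2^\gamma}\ge\exp(n^{1/2240})$.

For the upper bound we follow the finiteness argument in [10, §3]. We may assume that $F$ is not a cube. Let $r$ be the greatest rank of $T_x$, and let $\Delta(x)$ be an $r\times r$ minor which is not identically zero. On a connected component of $\{F\Delta\ne0\}$ the rank of $T_x$ is $r$, so its signature is constant, as is the sign of $F$.

A spanning class $Y$ in $\mathbb R^n$ is solid and hence meets such a component. The component then lies in $\Omega$. It lies in $Y$, since the classes are relatively open in $\Omega$. So the number of spanning classes is at most the number of components of
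$$\{(x,t)\in\mathbb R^{n+1}\mid tF(x)\Delta(x)=1\}.$$
By Milnor [8], a variety in $\mathbb R^m$ defined by equations of degree at most $k$ has at most $k(2k-1)^{m-1}$ components. Take $m=n+1$ and $k=n+4$. ∎

The points in (18) belong to the positive index cone of $-F$, and a connected subset of $\Omega$ meets only one class. Thus, for large $n$, the positive index cone of a cubic form in $n$ variables can have at least $\exp(n^\alpha)$ components. We do not know the best exponent.

## 8. Other polynomials.

The uniqueness in §§5 and 6 depends on the degree and, for cubics, on homogeneity.

(21) **THEOREM.** *Let $f$ be either $y^2-x^3$ on $\mathbb R^2$, or the form $z^{d-3}(y^2z-x^3)$ on $\mathbb R^3$ with $d\ge4$. Then some open domain of quasi-convexity of $f$ lies in uncountably many maximal domains of quasi-convexity.*

*Proof.* Put $\kappa=3/4$ in the first case and $\kappa=(d-3)/(2d-4)$ in the second. In both cases $0<\kappa<1$. Let $\Gamma$ be the strictly convex curve $y=\sqrt\kappa\,x^{3/2}$, $x>0$. For $a\in[1,2]$, let $U_a$ be the open wedge above the $x$-axis and below the tangent to $\Gamma$ at $x=a$. On $U_a$ we have $x>0$ and $y^2<\kappa x^3$. Every $U_a$ contains
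$$U=\{(x,y)\mid x>2,\ 0<y<\sqrt\kappa\},$$
on which $y^2-x^3$ is not convex.

If $a\ne b$, the closure of a convex set containing $U_a\cup U_b$ contains a chord of $\Gamma$. This chord meets the open set
$$O=\{(x,y)\mid x>0,\ \kappa x^3<y^2<x^3\}.$$
Hence the interior of the convex set meets $O$.

In the first case, at a point with $x>0$, the kernel of $f'$ is spanned by $v=(2y,3x^2)$, and
$$f''(v,v)=24x(\kappa x^3-y^2).$$
So $f$ has no interior maximum on a segment in $U_a$, and is quasi-convex there. On $O$ the condition (3b) fails. Thus no domain of quasi-convexity contains two of the $U_a$.

In the second case, replace $U$, $U_a$, and $O$ by the open cones over their copies in the plane $z=1$. Where $f<0$, put $\varphi=-(-f)^{1/d}$. This function is homogeneous of degree one, so $\varphi''(p)(p,\cdot)=0$. Hence $\varphi''(p)$ is positive semidefinite if and only if it is so on any one plane through the origin not containing $p$.

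Let $p=(x,y,1)$ with $g=x^3-y^2>0$. On the plane $\ker f'(p)$, the form $\varphi''(p)$ is a positive multiple of $f''(p)$. On the plane $z=0$ it is a positive multiple of
$$\begin{pmatrix}-6x&0\\0&2\end{pmatrix}+\frac{\theta}{g}\begin{pmatrix}9x^4&-6x^2y\\-6x^2y&4y^2\end{pmatrix},\qquad\theta=1-\frac1d .$$
The last diagonal entry of this matrix is positive, and its determinant is
$$\frac{6x(4\theta-2)}{g}\,(\kappa x^3-y^2).$$
So $\varphi$ is convex, and $f$ is quasi-convex, on the cone over each $U_a$, while (3b) fails on the cone over $O$. Again no domain of quasi-convexity contains two of the cones.

The union of a chain of domains of quasi-convexity is such a domain. By Zorn's lemma, each $U_a$, or the cone over it, lies in a maximal one. These maximal domains are distinct for distinct $a\in[1,2]$, and all contain $U$, or the cone over it. ∎
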